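# On the minimal damping in the modified Landweber iteration for nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the constant $a$ in the damping parameters $\alpha_n=a/(n+n_0)$ of the modified Landweber iteration must be. Suppose that the suitably scaled operator satisfies the tangential cone condition on a ball, and that a Hölder source condition of order $0<\mu\le 1/2$ holds with a small source element. With a-priori stopping, the optimal rate is guaranteed if and only if $a\ge\mu$. If, in addition, the derivative is Lipschitz continuous and the solution is locally unique, the discrepancy principle guarantees it if and only if $a\ge 2\mu/(2\mu+1)$. We also find the sharp rates below these thresholds. Without the cone condition, for an $L$-Lipschitz derivative, $x_0-x^\dagger=F'(x^\dagger)^*w$, and small $\alpha_0$ and initial error, the threshold is $2a(1-L\|w\|)\ge1$. This holds for a-priori stopping and, for a locally unique solution, for the discrepancy principle with a large enough parameter. Below this threshold the iteration can fail to converge to the solution even for exact data.

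## 1 Introduction

We study ill-posed equations $F(x)=y^\delta$ with a nonlinear operator $F$ between Hilbert spaces and data of noise level $\delta$. Scherzer's modified Landweber iteration [12] approximates a solution $x^\dagger$ by

$$x_{n+1}=x_n+F'(x_n)^*\big(y^\delta-F(x_n)\big)+\alpha_n(x_0-x_n). \tag{1}$$

The last term, which we call the damping, pulls the iterates towards the initial guess.

Without damping, the standard convergence rate results under source conditions require range invariance of $F'$; see [6] and, for recent work, [5, 7]. With damping, Scherzer obtained the rate $O(\sqrt\delta)$ for smooth solutions from a Lipschitz condition on $F'$, using $\alpha_n\sim n^{-\psi}$ with $\psi<1$. Egger [3] showed that $\alpha_n\sim1/n$ suffices. He also proved the optimal rate $O(\delta^{2\mu/(2\mu+1)})$ under the tangential cone condition and a Hölder source condition of order $\mu\le1/2$. These rates rely on a-priori stopping. Egger left the discrepancy principle open, and doubted that his rates survive for $\alpha_n\equiv0$ [3, Remark 4.9].

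This raises the question of how much damping is really needed. The family

$$\alpha_n=\frac{a}{n+n_0},\qquad n_0\ge\max\{1,4a\}, \tag{2}$$

connects Landweber iteration ($a=0$) with Egger's choice ($a=1$). We identify the values of $a$ for which the optimal rate is guaranteed.

| Setting | A-priori stopping | Discrepancy principle |
|---|---|---|
| Cone condition on a ball, source order $0<\mu\le\frac12$ | $a\ge\mu$ | $a\ge\frac{2\mu}{2\mu+1}$ |
| $F'$ is $L$-Lipschitz, $x_0-x^\dagger=F'(x^\dagger)^*w$ | $2a(1-L\lVert w\rVert)\ge1$ | $2a(1-L\lVert w\rVert)\ge1$ |

Each condition is necessary and sufficient under the scaling and smallness assumptions of Sections 3 and 4. In the last column we also assume a Lipschitz derivative, a locally unique solution, and a discrepancy parameter above an explicit bound.

Two features may be unexpected. First, the thresholds in the first row do not depend on the cone constant, and they differ for $\mu<1/2$. For $a=\mu=1/4$ the iteration reaches the accuracy $O(\delta^{1/3})$, but the discrepancy principle only guarantees $O(\delta^{1/4})$. Second, below the threshold in the second row, convergence itself can be lost.

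The closest other results known to us give sufficient conditions. Kaltenbacher [9] extended the a-priori rates to Banach spaces. For the inner loop of a Newton–Landweber method, Kaltenbacher and Tomba [10, (43)] use a decay condition which in Hilbert spaces corresponds to $a>2\mu$, and their stopping rule involves $\mu$. Barros et al. [2] prove rates for Halpern iterations in finite-dimensional convex problems under a condition corresponding to $a>1/2$. Kokurin [11] treats general minimization problems under a source condition involving the Hessian. For Newton-type methods, the discrepancy principle is analyzed in [8]. We are not aware of earlier sharp damping thresholds for (1).

The paper is organized as follows. Section 2 fixes the assumptions and shows that the residual cannot become small too early. Section 3 treats smooth solutions under a Lipschitz condition, and Section 4 treats Hölder source conditions. Section 5 records what carries over to convex constraints. Section 6 contains two test problems which prove the necessity statements, and Section 7 lists remaining questions.

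## 2 Basic assumptions and preliminary results

Let $X,Y$ be real Hilbert spaces, $F(x^\dagger)=y$, $\|y^\delta-y\|\le\delta\le1$, and $x_0\ne x^\dagger$. We write $\mathcal B_\rho$ for the closed ball of radius $\rho$ around $x^\dagger$. Throughout, $F$ is continuously differentiable on $\mathcal B_{2\rho}$ and scaled such that

$$\|F'(x)\|^2\le\theta\le1\qquad\text{on }\mathcal B_{2\rho}. \tag{3}$$

We use two nonlinearity conditions, both for $x,\tilde x\in\mathcal B_{2\rho}$. These are the Lipschitz condition

$$\|F'(\tilde x)-F'(x)\|\le L\|\tilde x-x\|,\qquad L>0, \tag{4}$$

and the tangential cone condition [6]

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\|F(\tilde x)-F(x)\|,\qquad\eta<1. \tag{5}$$

We abbreviate

$$T=F'(x^\dagger),\quad A_n=F'(x_n),\quad e_n=x_n-x^\dagger,\quad E_n=\|e_n\|^2,\quad r_n=F(x_n)-y^\delta .$$

For $\delta>0$, the discrepancy principle selects

$$N=\min\{n:\|r_n\|\le\tau\delta\}. \tag{6}$$

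The letters $c,C$ denote positive constants which may depend on the problem and the damping sequence, but not on $n$, $\delta$ or $y^\delta$.

Our positive results hold for more general sequences than (2). We say that $(\alpha_n)$ has *strength* $a>0$ if

$$0<\alpha_0\le\tfrac14,\qquad \alpha_n(1-\alpha_n)^{1/a}\le\alpha_{n+1}\le\alpha_n,\qquad\alpha_n\to0. \tag{7}$$

For $a=1$ the lower bound is the one used in [3], and a similar generalization appears in [10]. Strength $a$ implies every smaller strength. It also implies

$$0\le 1/\alpha_{n+1}-1/\alpha_n\le C. \tag{8}$$

**Example 2.1.** For $a>0$, the sequence (2) has strength $a$, because $(1+1/m)^{-a}\ge1-a/m$.

A-priori estimates bound the error by a power of $\alpha_n$. To use them with (6), we must exclude that the residual is accidentally small while $\alpha_n$ is still large. The next lemma does so by following the iteration backwards. Its proof adapts the logarithmic convexity argument known from backward uniqueness for evolution equations [1].

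**Lemma 2.2.** *Assume* (4), (7), *$\theta<1$ and $Te_0\neq0$. Let $M>0$ and $0<s\le1/2$. There are $c>0$ and $n_1$, independent of the data, such that $\|r_N\|\ge c\,\alpha_N$ whenever $N\ge n_1$ and*

$$\|e_k\|\le\min\{\rho,M\alpha_k^s\}\qquad\text{for all }k\le N. \tag{9}$$

*Proof.* Put $g=Te_0$. We have $r_{n+1}-r_n=\bar A_n(x_{n+1}-x_n)$, where $\bar A_n$ is the mean of $F'$ over the segment from $x_n$ to $x_{n+1}$. Hence (1), (4) and (9) give, for $n<N$,

$$\|r_{n+1}-(I-TT^*)r_n-\alpha_ng\|\le C\alpha_n^s(\|r_n\|+\alpha_n).$$

The operator $U=(I-TT^*)^{-1}$ is bounded and self-adjoint, and $U\ge I+TT^*$. For $v\ne0$ set $\nu(v)=\|Uv\|/\|v\|$. The Cauchy–Schwarz and triangle inequalities yield

$$\nu(Uv)\ge\nu(v),\qquad|\nu(\tilde v)-\nu(v)|\le2\|U\|\,\|\tilde v-v\|/\|v\|. \tag{10}$$

Since $(T^*g,e_0)=\|g\|^2>0$, we have $T^*g\neq0$. Thus $\nu(g)=1+4\beta$ with $\beta>0$.

Suppose that the lemma is false. Then there is a sequence of data and indices $N\to\infty$ satisfying (9), along which $\|r_N\|/\alpha_N\to0$. Put

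$$\varepsilon=\alpha_N^s,\qquad J=\lfloor\varepsilon^{-1/2}\rfloor,\qquad v_j=r_{N-j}/\alpha_N .$$

By (8) and $J\alpha_N\le\varepsilon$, we eventually have $J\le N$ and $1\le\alpha_{N-j}/\alpha_N\le1+C\varepsilon$ for $j\le J$. Solving the residual recursion for $r_n$ and absorbing the term $C\varepsilon\|v_{j+1}\|$, we find

$$\|v_{j+1}-U(v_j-g)\|\le C\varepsilon(1+\|v_j\|),\qquad0\le j<J. \tag{11}$$

As $v_0\to0$, it follows that $v_i\to-g_i$ for each fixed $i\ge1$, where $g_i=(U+\dots+U^i)g$. Clearly $\|g_i\|\ge i\|g\|$. Moreover $\nu(g_i)\ge\nu(g)$. This is Chebyshev's integral inequality for the increasing functions $t^2$ and $(t+\dots+t^i)^2$ and the spectral measure of $U$ at $g$.

By (10) and (11), there is a constant $C_0$ such that

$$\frac{\|v_{j+1}\|}{\|v_j\|}\ge\nu(v_j)-C_0\Big(\varepsilon+\frac1{\|v_j\|}\Big)$$

if $v_j\ne0$. The same lower bound holds for $\nu(v_{j+1})$ if also $v_{j+1}\neq0$.

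Fix $i$ so large that $\Lambda=i\|g\|/2$ satisfies $C_0\Lambda^{-1}\sum_{k\ge0}(1+\beta)^{-k}\le\beta/2$. Far enough along the sequence, $\|v_i\|\ge\Lambda$, $\nu(v_i)\ge1+3\beta$ and $C_0\varepsilon J\le\beta/2$. Induction on $j$ now gives, for $i\le j\le J$,

$$\|v_j\|\ge\Lambda(1+\beta)^{j-i},\qquad\nu(v_j)\ge1+3\beta-C_0\sum_{k=i}^{j-1}\Big(\varepsilon+\frac1{\|v_k\|}\Big)\ge1+2\beta .$$

But $\|v_J\|\le(\rho+1)/\alpha_N\le(\rho+1)(J+1)^{2/s}$. This is a contradiction as $J\to\infty$. □

**Corollary 2.3.** *In addition to the assumptions of Lemma 2.2, let $x^\dagger$ be the only solution of $F(x)=y$ in $\mathcal B_{2\rho}$. If* (9) *holds and $\|r_N\|\le\tau\delta$, then $\min\{\alpha_N,\|e_N\|\}\le C\delta$.*

*Proof.* It suffices to consider small $\delta$, and by Lemma 2.2 we may assume $N<n_1$. Let $\hat x_n$ be the iterates for exact data. One step of (1) is Lipschitz continuous in $(x_n,y^\delta)$. By induction, $\|x_n-\hat x_n\|\le C\delta$ and $\hat x_n\in\mathcal B_{2\rho}$ for $n\le N$. Thus $\|F(\hat x_N)-y\|\le C\delta$. The left-hand side belongs to a finite set independent of $\delta$, so it vanishes for small $\delta$. Then $\hat x_N=x^\dagger$ and $\|e_N\|\le C\delta$. □

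## 3 The threshold for smooth solutions

In this section we assume (4), (7), $\theta<1$, and

$$e_0=T^*w,\qquad\omega=\|w\|,\qquad\kappa=L\omega,\qquad2a(1-\kappa)\ge1. \tag{12}$$

In particular, $\kappa<1$ and $a>1/2$. We use the constants

$$B=\frac4{1-\theta},\qquad K=2a(B+1),\qquad\Gamma=(4a+1)^2 .$$

### 3.1 A-priori estimates

As in [3, 12], we argue by induction on the squared error. Let $x_n\in\mathcal B_\rho$ and drop the index $n$. Then $e_{n+1}=e-d$ with

$$d=A^*r+\alpha(e-e_0)=A^*(r-\alpha w)+\alpha\big(e+(A-T)^*w\big).$$

Hence $\|d\|\le\sqrt\theta\,\|r-\alpha w\|+2\alpha\|e\|$, and so $\|d\|^2\le\|r-\alpha w\|^2+B\alpha^2E$. Both $\|Ae-r\|$ and $\|Te-r\|$ are bounded by $m=LE/2+\delta$. Therefore

$$(e,d)\ge\|r\|^2-m\|r\|+\alpha E-\alpha(r,w)-\alpha\omega m .$$

When we expand $\|e-d\|^2$, the terms containing $(r,w)$ cancel, and we obtain

$$E_{n+1}\le(1-2\alpha+B\alpha^2)E-(\|r\|-m)^2+(m+\alpha\omega)^2. \tag{13}$$

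Put $b_n=LE_n/(2\omega)$ and $\Delta=\delta/\omega$. Then $b_{n+1}\le\Psi(b_n)$, where

$$\Psi(b)=(1-2\alpha+B\alpha^2)b+\tfrac\kappa2(b+\Delta+\alpha)^2$$

is increasing for $b\ge0$. Since $(b+\Delta+\alpha)^2=(b+\Delta-\alpha)^2+4\alpha(b+\Delta)$, condition (12) implies

$$\Psi(b)\le(1-\alpha/a+B\alpha^2)b+\tfrac12(b+\Delta-\alpha)^2+2\alpha\Delta. \tag{14}$$

**Theorem 3.1.** *Assume* (4), (7), (12) *and $\theta<1$. Suppose that*

$$\alpha_0\le\frac1{K^2+8K},\qquad\|e_0\|^2\le\frac{\omega\alpha_0}L\le\frac{\rho^2}4,\qquad0<\Gamma\delta\le\omega\alpha_0 .$$

*Let $n_\delta$ be the first index with $\omega\alpha_n<\Gamma\delta$. Then*

$$\|x_n-x^\dagger\|^2\le\frac4L\max\{\omega\alpha_n,\Gamma\delta\}\qquad\text{for }n\le n_\delta .$$

*In particular, $\|x_{n_\delta}-x^\dagger\|=O(\sqrt\delta)$.*

*Proof.* We show that $b_n\le\bar b_n:=\alpha_n-K\alpha_n^2+4a\Delta$ for $n\le n_\delta$. This implies the assertion, and hence also $x_n\in\mathcal B_\rho$. Initially, $b_0\le\alpha_0/2\le\bar b_0$.

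Let the claim hold for some $n<n_\delta$, and write $\alpha=\alpha_n$. Since $\Gamma\Delta\le\alpha$, we have $\bar b_n\le2\alpha$ and $\frac12(\bar b_n+\Delta-\alpha)^2\le K^2\alpha^4+\alpha\Delta$. By (14),

$$b_{n+1}\le\Psi(\bar b_n)\le\bar b_n-\alpha^2/a+(K/a+2B)\alpha^3+K^2\alpha^4 .$$

The function $t-Kt^2$ increases on $[0,\alpha_0]$. For $a\ge1/2$ and $\alpha\le1/4$, Taylor's formula gives

$$(1-\alpha)^{1/a}\ge1-\alpha/a-\alpha^2,\qquad(1-\alpha)^{2/a}\le1-2\alpha/a+8\alpha^2 .$$

Thus (7) yields

$$\bar b_{n+1}\ge\bar b_n-\alpha^2/a+(2K/a-1)\alpha^3-8K\alpha^4 .$$

Since $K/a=2B+2$, we conclude that $\bar b_{n+1}-b_{n+1}\ge\alpha^3\big(1-(K^2+8K)\alpha\big)\ge0$. □

### 3.2 The discrepancy principle

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 hold, let $x^\dagger$ be the only solution in $\mathcal B_{2\rho}$, and let $\tau>5\Gamma+2$. Then the index* (6) *is finite, and $\|x_N-x^\dagger\|=O(\sqrt\delta)$.*

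*Proof.* Note that $Te_0\ne0$, because $(Te_0,w)=E_0>0$. If $N<n_\delta$, Theorem 3.1 gives (9) with $s=1/2$, and Corollary 2.3 yields $E_N\le C\delta$.

Otherwise, consider an index $n_\delta\le n<N$ with $E_n\le4\Gamma\delta/L$. Then $m\le(2\Gamma+1)\delta$ and $\alpha_n\omega\le\Gamma\delta$. Since $B\alpha_0\le2$, estimate (13) gives

$$E_{n+1}\le E_n-\big((\tau-2\Gamma-1)^2-(3\Gamma+1)^2\big)\delta^2 .$$

From $n_\delta$ on, the squared error therefore drops by a fixed positive amount in each step. Hence $N$ is finite and $E_N\le4\Gamma\delta/L$. □

**Remark 3.3.** For $a=1$, condition (12) reads $L\|w\|\le1/2$. The result of [3] requires $L\|w\|\le1/49$, but allows a larger $\alpha_0$. As $a\to\infty$, we approach the condition $L\|w\|<1$ known from Tikhonov regularization [4]. The bounds on $\alpha_0$ and $\tau$ have not been optimized.

## 4 The thresholds for Hölder type source conditions

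We now assume (5), (7), and

$$e_0=(T^*T)^\mu z,\qquad\|z\|\le\omega,\qquad0<\mu\le1/2. \tag{15}$$

Since $\|T\|\le1$, this condition remains true with the same $\omega$ when $\mu$ is decreased. We further require

$$\gamma:=2(1-\alpha_0)(1-\eta)-\theta>0,\qquad\tau>2(1+\eta)/\gamma. \tag{16}$$

The first inequality can be arranged for every $\eta<1$ by scaling $F$.

### 4.1 A-priori estimates

Put $R_n=\|r_n\|+\delta$. We call step $n$ *admissible* if

$$\|r_n\|>\tau\delta\qquad\text{or}\qquad\delta\le\omega\alpha_n^{\mu+1/2}.$$

Let $x_n\in\mathcal B_\rho$ and again drop the index. By (5), we have $\|Te\|\le2R$ and $(Ae,r)\ge(1-\eta)\|r\|^2-(1+\eta)\delta\|r\|$. The interpolation inequality gives

$$|(e,e_0)|\le\omega\|Te\|^{2\mu}\|e\|^{1-2\mu}\le2\omega R^{2\mu}\|e\|^{1-2\mu}. \tag{17}$$

Squaring $e_{n+1}=(1-\alpha)e+\alpha e_0-A^*r$, we find

$$E_{n+1}\le(1-\alpha)^2E+\big[-\gamma\|r\|^2+2(1+\eta)\delta\|r\|\big]+\big[2\alpha|(e,e_0)|+2\alpha\omega\|r\|+\alpha^2\omega^2\big].$$

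Let $\xi=\omega\alpha^{\mu+1/2}$. For an admissible step, the first bracket is at most $-2c_0R^2+C\xi^2$ with some $c_0\in(0,1/2]$. This follows from (16) if $\|r\|>\tau\delta$, and from Young's inequality if $\delta\le\xi$. By (17), the second bracket is at most

$$6\xi(R^2+\alpha E)^{1/2}+\xi^2\le\varepsilon(R^2+\alpha E)+(1+9/\varepsilon)\xi^2 .$$

So every admissible step satisfies

$$E_{n+1}+c_0R_n^2\le\big((1-\alpha_n)^2+\varepsilon\alpha_n\big)E_n+\frac{C_1}\varepsilon\,\omega^2\alpha_n^{1+2\mu}\qquad\text{for all }0<\varepsilon\le c_0. \tag{18}$$

Choosing $\varepsilon=c_0$, we get in particular

$$E_{n+1}+c_0R_n^2\le(1-\alpha_n)E_n+C_2\,\omega^2\alpha_n^{1+2\mu}. \tag{19}$$

Here $c_0$, $C_1$ and $C_2\ge1$ depend only on $\gamma$, $\eta$ and $\tau$. Our smallness assumption is

$$C_2\,\omega^2\le\rho^2. \tag{20}$$

By (19), it ensures that $E_n\le C_2\omega^2\le\rho^2$ as long as all previous steps are admissible.

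Estimate (18) alone gives the optimal a-priori rate for $a>\mu$, as we shall see in Section 5. For $a=\mu$, and for the discrepancy principle, we must also control how far the iterates drift in directions on which $T$ is small. We use the following consequence of (5). Two-term bounds of a similar form appear as assumptions in [8].

**Lemma 4.1.** *If* (5) *holds, then for $x\in\mathcal B_\rho$ and $h\in X$,*

$$\|F'(x)h\|\le\frac{1+\eta}{1-\eta}\Big(\|Th\|+\frac2\rho\|F(x)-y\|\,\|h\|\Big).$$

*Proof.* By homogeneity we may take $\|h\|=\rho$, so that $x+h\in\mathcal B_{2\rho}$. Condition (5) gives

$$\|F'(x)h\|\le(1+\eta)\big(\|F(x+h)-y\|+\|F(x)-y\|\big)$$

and

$$(1-\eta)\|F(x+h)-y\|\le\|T(x+h-x^\dagger)\|\le\|Th\|+(1+\eta)\|F(x)-y\| .$$

Inserting the second inequality into the first proves the claim. □

Define $V_0=D_0=0$ and

$$V_{n+1}=(1-\alpha_n)V_n+R_n,\qquad D_{n+1}=(1-\alpha_n)D_n+R_n^2 .$$

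We have $x_{n+1}-x_0=(1-\alpha_n)(x_n-x_0)-A_n^*r_n$. As long as the iterates remain in $\mathcal B_\rho$, Lemma 4.1 and induction therefore give

$$|(x_n-x_0,h)|\le C\big(V_n\|Th\|+D_n\|h\|\big)\qquad\text{for all }h\in X .$$

Thus $D_n$ measures the drift. Taking $h=e_n$ and using (17), we arrive at

$$E_n\le C\big(R_n^{2\mu}\|e_n\|^{1-2\mu}+R_nV_n+\|e_n\|D_n\big). \tag{21}$$

**Lemma 4.2.** *Assume* (5), (7), (15), (16) *and* (20), *and let the steps $0,\dots,n-1$ be admissible.*

(i) *If $0<p\le a$ and $p<2\mu$, then $D_n\le C\alpha_n^p$.*

(ii) *If $M\ge1$ and $\|e_k\|\le M\alpha_k^\mu$ for all $k\le n$, then $V_n\le CM\alpha_n^{\mu-1/2}$, with $C$ independent of $M$.*

*Proof.* (i) Put $q=2\mu$ and $H_k=E_k+c_0D_k$. By (19),

$$H_{k+1}\le(1-\alpha_k)H_k+C\alpha_k^{1+q}.$$

The function $\phi(t)=t^p-(p/q)t^q$ is positive and increasing on $(0,1)$. Since the sequence has strength $p$,

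$$\phi(\alpha_{k+1})\ge(1-\alpha_k)\phi(\alpha_k)+\frac pq\,\alpha_k^q\big[(1-\alpha_k)-(1-\alpha_k)^{q/p}\big]\ge(1-\alpha_k)\phi(\alpha_k)+c\,\alpha_k^{1+q}.$$

By induction, a sufficiently large multiple of $\phi(\alpha_k)$ bounds $H_k$.

(ii) Convexity gives $V_{k+1}^2\le(1-\alpha_k)V_k^2+R_k^2/\alpha_k$. Put $G_k=c_0V_k^2+E_k/\alpha_k$. From (19) and (8) we obtain, for $k<n$,

$$G_{k+1}\le(1-\alpha_k)G_k+C\alpha_k^{2\mu}+CE_{k+1}\le(1-\alpha_k)G_k+\alpha_k\,CM^2\alpha_n^{2\mu-1}.$$

Since $G_0\le M^2\alpha_n^{2\mu-1}$, it follows that $G_n\le CM^2\alpha_n^{2\mu-1}$. □

By (21), a large error forces a large residual. By (18), a large residual reduces the error. This closes the induction even for $a=\mu$.

**Theorem 4.3.** *Assume* (5), (7), (15), (16) *and* (20), *and let $a\ge\mu$. There is a constant $M$, independent of $n$ and of the data, such that $\|x_n-x^\dagger\|\le M\alpha_n^\mu$ whenever the steps $0,\dots,n-1$ are admissible.*

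*Proof.* The claim holds for $n=0$ if $M\ge1$ is large. Suppose that it holds up to index $n$ and that the steps $0,\dots,n$ are admissible. Write

$$\alpha=\alpha_n,\qquad\|e_n\|=m\,\alpha^\mu,\qquad R_n=\varrho\,\alpha^{\mu+1/2},$$

so that $m\le M$. Insert Lemma 4.2, with $p=\mu$, into (21) and use $\varrho^{2\mu}m^{1-2\mu}\le\varrho+m$. This gives

$$m^2\le C_3M(\varrho+1),$$

where $C_3\ge1$ is independent of $M$. We take $M\ge8C_3$.

If $m\ge M/2$, then $\varrho\ge M/(8C_3)$. Estimate (18) with $\varepsilon=c_0/(128C_3^2)$ now yields

$$E_{n+1}\le(1-\alpha)^2M^2\alpha^{2\mu}+\big(C_1\omega^2/\varepsilon-\varepsilon M^2\big)\alpha^{1+2\mu}.$$

If $m<M/2$, then (19) yields $E_{n+1}\le(M^2/4+C_2\omega^2)\alpha^{2\mu}$, while $(1-\alpha)^2\ge9/16$.

For large $M$, we obtain $\|e_{n+1}\|\le M(1-\alpha)\alpha^\mu$ in both cases. This is at most $M\alpha_{n+1}^\mu$, because the sequence has strength $\mu$. □

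**Theorem 4.4.** *Assume* (5), (7), (15), (16) *and* (20). *Put $s=\min\{a,\mu\}$, and let $N$ be the first index with $\omega\alpha_N^{s+1/2}\le\delta$. Then*

$$\|x_N-x^\dagger\|=O\big(\delta^{2s/(2s+1)}\big).$$

*In particular, the rate is optimal for $a\ge\mu$.*

*Proof.* Replace $\mu$ by $s$. All steps before $N$ are then admissible, so Theorem 4.3 applies. □

### 4.2 The discrepancy principle

**Theorem 4.5.** *Assume* (5), (7), (15), (16) *and* (20). *Consider either of the following situations.*

(i) *$N$ is given by the discrepancy principle* (6). *Moreover,* (4) *holds with some $L$, $\theta<1$, and $x^\dagger$ is the only solution in $\mathcal B_{2\rho}$.*

(ii) *$N$ is the first index for which both $\|r_N\|\le\tau\delta$ and $\omega\alpha_N\le\delta$ hold.*

*Then $N$ is finite, and*

$$\|x_N-x^\dagger\|=O(\delta^p),\qquad p=\min\Big\{a,\frac{2\mu}{2\mu+1}\Big\}.$$

*In particular, the rate is optimal for $a\ge2\mu/(2\mu+1)$.*

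*Proof.* After decreasing $\mu$ if necessary, we may assume $p=2\mu/(2\mu+1)$. Then $\mu\le p\le a$ and $p<2\mu$. In both situations all steps before $N$ are admissible; for (ii), note that $\alpha_n\le\alpha_n^{\mu+1/2}$. If $N$ were infinite, (19) would give $E_{n+1}\le E_n-c_0\delta^2+o(1)$, which is impossible.

We claim that

$$\|e_N\|\le C(\delta^p+\alpha_N^p). \tag{22}$$

If $\alpha_N^{\mu+1/2}\le\delta$, this follows from Theorem 4.3. Otherwise, Theorem 4.3 and Lemma 4.2 give $V_N\le C\delta^{2p-1}$ and $D_N\le C\alpha_N^p$. Since $R_N\le(\tau+1)\delta$, inequality (21) becomes

$$\|e_N\|^2\le C\big(\delta^{2\mu}\|e_N\|^{1-2\mu}+\delta^{2p}+\alpha_N^p\|e_N\|\big).$$

Comparing the left-hand side with the largest term on the right proves (22).

In situation (ii), this completes the proof. In situation (i), we have $Te_0\ne0$, because $e_0\neq0$ is orthogonal to the null space of $T$. Theorem 4.3 provides (9) with $s=\mu$. Corollary 2.3 and (22) now give $\|e_N\|\le C\delta^p$. □

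**Remark 4.6.** Neither stopping rule involves $\mu$. Every $a\ge1/2$, including Egger's choice, therefore gives the optimal rate for all $\mu\le1/2$ at once. Theorems 3.2 and 4.5 thus answer the closing question of [3] for the unconstrained iteration, under the assumptions stated. The constants in Theorems 3.2 and 4.5(i) depend on the individual problem through Corollary 2.3. We do not claim that they are uniform over the source set.

## 5 The projected iteration

Let $\mathcal C\subset X$ be closed and convex, with $x^\dagger\in\mathcal C$. The projected iteration applies the metric projection onto $\mathcal C$ after each step of (1). As observed in [3], one-step error estimates carry over to this method, because the projection does not increase the distance to $x^\dagger$.

**Theorem 5.1.** *Theorem 3.1 holds for the projected iteration. So does Theorem 4.4, provided that $a>\mu$.*

*Proof.* The estimates (13), (18) and (19) remain valid, and Theorem 3.1 uses only (13). For $a>\mu$, choose $\varepsilon\in(0,c_0]$ such that

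$$(1-\alpha)^{2\mu/a}-(1-\alpha)^2\ge2\varepsilon\alpha\qquad\text{for }0<\alpha\le1/4 .$$

If $E_n\le M^2\alpha_n^{2\mu}$ and step $n$ is admissible, then (18) and (7) give

$$E_{n+1}\le M^2\alpha_{n+1}^{2\mu}+\big(C_1\omega^2/\varepsilon-\varepsilon M^2\big)\alpha_n^{1+2\mu}.$$

For large $M$ the last term is negative, which completes the induction. □

## 6 Two test problems

We now show that the thresholds cannot be lowered. In both examples, $x^\dagger=0$, $y=0$, and $\alpha_n$ is given by (2).

### 6.1 Loss of convergence under the Lipschitz condition

If $2a(1-L\|w\|)<1$, one component of the error can decay more slowly than $n^{-1/2}$. It then reaches a small size $\lambda$ only when the damping force $\alpha_n\lambda$ is much smaller than $\lambda^3$. At that stage, a small bump in the least-squares functional can stop it.

**Theorem 6.1.** *Let $a,L,\omega>0$ satisfy $2a(1-L\omega)<1$, let $\alpha_n$ be given by* (2), *and let $0<\sigma\le1/4$. There are a smooth map $F:\mathbb R^2\to\mathbb R^2$ and an initial guess $x_0$ such that*

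- *$F'$ is $L$-Lipschitz and $\|F'\|\le2\sigma$ on $\mathbb R^2$,*
- *$x^\dagger=0$ is the only zero of $F$,*
- *$x_0=T^*w$ with $\|w\|=\omega$ and $\|x_0\|=\sigma\omega$,*

*but the iterates for exact data satisfy $\inf_n\|x_n-x^\dagger\|>0$.*

*Proof.* **Construction.** Choose $0<\ell<L$ with $\ell\omega<1$ and $a(1-\ell\omega)<1/2$. Choose $0<\varepsilon<\min\{\sigma/2,\sigma^2\omega/4\}$ so small that

$$\omega'=\frac{\sigma^2\omega-3\varepsilon}{\sigma^2+\varepsilon^2}$$

satisfies $a(1-\ell\omega')<\beta$ for some $\beta\in(0,1/2)$. Put $t_0=\sigma\omega$ and $t^*=(1-\sigma^2/2)t_0$. We need three smooth functions, each obtained by rescaling a fixed one.

- The function $h$ is even and nondecreasing on $[0,\infty)$, and $h(u)=\ell u^2/2$ on some interval $|u|\le\bar u$. It satisfies $|h''|\le\ell$, and $|h|$, $|h'|$ and $|uh'(u)|$ are bounded by $\varepsilon$.
- The function $k(t,u)$ has compact support in $\{t>t^*\}$, with $k(t,0)=0$ and $\partial_uk(t_0,0)>0$. It satisfies $\|\nabla k\|\le\sigma/4$ and $\|\nabla^2k\|\le(L-\ell)/2$.
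- The function $\chi$ vanishes at $0$, is positive elsewhere, is constant outside $(-3,3)$, and has $\chi'<0$ on $[1,2]$. It satisfies $|\chi'|\le\sigma/4$ and $|\chi''|\le(L-\ell)/2$.

For $0<\lambda\le1$ let $g(u)=\lambda^2\chi(u/\lambda)$, and for $\lambda=0$ let $g=0$. Define

$$F(t,u)=\big(\sigma t-h(u)-k(t,u),\;g(u)\big),\qquad x_0=(t_0,0).$$

For $\lambda>0$, the three listed properties hold with $w=(\omega,0)$.

**The iteration.** The first step gives $t_1=(1-\sigma^2)t_0<t^*$ and a value $u_1>0$ independent of $\lambda$. Put $f_n=\sigma t_n-h(u_n)$. If $t_n<t^*$, then

$$\begin{aligned}t_{n+1}&=(1-\alpha_n-\sigma^2)t_n+\alpha_nt_0+\sigma h(u_n),\\ u_{n+1}&=(1-\alpha_n)u_n+f_nh'(u_n)-(gg')(u_n).\end{aligned} \tag{23}$$

In this case $t_{n+1}\le(1-\sigma^2)t_0+\sigma\varepsilon<t^*$, so (23) holds for all $n\ge1$. It follows that

$$f_{n+1}=(1-\alpha_n-\sigma^2)f_n+\sigma^2\omega\alpha_n+\zeta_n,\qquad\zeta_n=(1-\alpha_n)h(u_n)-h(u_{n+1}). \tag{24}$$

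The bounds on $h$ give $|\zeta_n|\le3\varepsilon\alpha_n+\varepsilon^2|f_n|+C\lambda^3$. Here and below, constants are independent of $\lambda$. Hence $|f_{n+1}|\le(1-\frac34\sigma^2)|f_n|+C(\alpha_n+\lambda^3)$. Since $\alpha_{n+1}/\alpha_n\to1$, this implies

$$|f_n|\le C(\alpha_n+\lambda^3). \tag{25}$$

**The case $\lambda=0$.** We have $f_1>0$, and (24) gives inductively

$$f_{n+1}\ge(1-\alpha_n-\sigma^2-\varepsilon^2)f_n+(\sigma^2\omega-3\varepsilon)\alpha_n>0 .$$

Therefore $\liminf f_n/\alpha_n\ge\omega'$ and $u_{n+1}\ge\frac34u_n>0$. Distinguishing the cases $u_n>\bar u$ and $u_n\le\bar u$ in (23), we obtain for large $n$

$$u_{n+1}\ge\min\Big\{\tfrac34\bar u,\ \Big(1-\frac\beta{n+n_0}\Big)u_n\Big\}.$$

Consequently, $u_n\ge cn^{-\beta}$ for all $n\ge1$.

**Small $\lambda>0$.** Let $3\lambda\le u_1$, and let $m\ge2$ be the first positive index with $u_m<3\lambda$. If there is none, we are done. Up to index $m$, the iterates agree with those for $\lambda=0$. Thus $u_m\ge9\lambda/4$ and $m\ge c\lambda^{-1/\beta}$. Since $\beta<1/2$, estimate (25) shows that $\alpha_n+|f_n|=o(\lambda^2)$ as $\lambda\to0$, uniformly for $n\ge m$.

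Using $|h'(u)|\le\ell|u|$, we get for $n\ge m$ and $u_n>0$

$$u_{n+1}\ge\big(1-o(\lambda^2)\big)u_n-\lambda^3(\chi\chi')(u_n/\lambda).$$

Fix $\lambda$ sufficiently small. If $\lambda\le u_n\le2\lambda$, then $u_{n+1}\ge u_n$, because $\chi\chi'\le-c$ on $[1,2]$. If $u_n>2\lambda$, then $u_{n+1}\ge\lambda$. Hence $u_n\ge\lambda$ for all $n\ge1$. □

**Remark 6.2.** For large $n_0$ and small $\sigma$, this example satisfies all assumptions of Theorems 3.1 and 3.2 except the inequality in (12). Exact data are allowed at every noise level, so no stopping rule can restore convergence.

### 6.2 Slow convergence under the cone condition

In the next example, the first step creates an error in directions on which $T$ is very small. Only the damping removes this error, and it does so at the rate $n^{-a}$. The discrepancy principle may stop after $O(1/\delta)$ steps, which leaves an error of order $\delta^a$.

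**Theorem 6.3.** *Let $0\le a\le1/2$, let $\alpha_n$ be given by* (2), *and let $\tau>0$. Let $\varphi$ be a positive function with $\varphi(\delta)\to0$ as $\delta\to0$. There is a problem with injective analytic $F$ and compact $T$ which satisfies* (3), (4), (5) *with $\rho=1$, and* (15) *with $\mu=1/2$. The constants $\theta$, $\eta$ and $\omega$ can be made arbitrarily small, and the following hold.*

(i) *There are noise levels $\delta_j\to0$ and corresponding data for which*

$$\frac{\inf_n\|x_n-x^\dagger\|}{\varphi(\delta_j)\,\delta_j^{2a/(2a+1)}}\to\infty .$$

(ii) *If $a>0$, there are noise levels $\delta_j'\to0$ and corresponding data for which both stopping rules of Theorem 4.5 give*

$$\frac{\|x_N-x^\dagger\|}{\varphi(\delta_j')\,(\delta_j')^{a}}\to\infty .$$

*Proof.* **Construction.** Let $X=Y=\mathbb R\times\ell^2$ and $0<\sigma\le1/4$. Let $S=\operatorname{diag}(\sigma_j)$, where $0<\sigma_1\le\sigma$ and $0<\sigma_{j+1}\le\sigma_j^3$. The constants below are independent of the sequence $(\sigma_j)$, which is chosen last. Put $v=(\varepsilon/j)_{j\ge1}$ with a small $\varepsilon>0$. On the half-space $q>0$, define

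$$F(t,u)=\big(f(t,u),\,Su\big),\qquad f(t,u)=\frac{\sigma t}{q},\qquad q=1+(v,u).$$

This map is analytic and injective, and $T=\operatorname{diag}(\sigma,S)$ is compact. A direct computation gives

$$f(\tilde x)-f(x)-f'(x)(\tilde x-x)=-\frac{(v,\tilde u-u)}{q}\big(f(\tilde x)-f(x)\big).$$

For small $\varepsilon$, condition (5) therefore holds on $\mathcal B_2$ with $\eta=4\|v\|/(1-2\|v\|)$. On this ball, $F'$ is also Lipschitz continuous and $\|F'\|\le2\sigma$. The initial guess $x_0=(t_0,0)$ with $t_0=\sigma\omega$ satisfies (15) with $\mu=1/2$.

For data $y^\delta=(0,\xi)$ with nonnegative components $\xi_j$, the iteration reads

$$\begin{aligned}t_{n+1}&=(1-\alpha_n-\sigma^2q_n^{-2})t_n+\alpha_nt_0,\\ u_{n+1,j}&=(1-\alpha_n-\sigma_j^2)u_{n,j}+\sigma^2t_n^2q_n^{-3}v_j+\sigma_j\xi_j .\end{aligned} \tag{26}$$

By induction, $0<t_n\le t_0$, $u_{n,j}\ge0$ and $q_n\ge1$, so all iterates are defined. We have $u_{1,j}\ge\sigma^2t_0^2v_j$ and $1-\alpha_k-\sigma_j^2\ge(1-\alpha_k)(1-2\sigma_j^2)$. Hence

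$$u_{n,j}\ge\frac cj\,n^{-a}\qquad\text{for }1\le n\le\sigma_j^{-2}. \tag{27}$$

**Arbitrary stopping.** Put $\delta_j=\sigma_j^{2a+1}$, and let $\xi$ be $\delta_j$ times the $j$-th unit vector. Let $n>\sigma_j^{-2}$. During the last $\lfloor\sigma_j^{-2}/2\rfloor$ steps before $n$, we have $\alpha_k\le\sigma_j^2$. Summing the contributions of the noise in (26) over these steps gives

$$u_{n,j}\ge c\,\delta_j/\sigma_j=c\,\sigma_j^{2a}.$$

Together with (27) and $\|x_0\|=t_0$, this yields

$$\inf_n\|x_n\|\ge\frac cj\,\sigma_j^{2a}=\frac cj\,\delta_j^{2a/(2a+1)}. \tag{28}$$

**Stopping by the residual.** Let $a>0$ and $\xi=0$. For small $\varepsilon$ and $\omega$, estimate (19) with $\delta=0$ keeps all iterates in $\mathcal B_1$, so that $q_n\le2$. Then $t_{n+1}\le(1-\sigma^2/4)t_n+\alpha_nt_0$, and hence $t_n\le C/(n+1)$. Splitting the following sum at $k=(n-1)/2$, we obtain

$$u_{n,i}\le Cv_i\sum_{k<n}\frac{(1-\sigma_i^2)^{n-1-k}}{(k+1)^2}\le Cv_i\Big(e^{-\sigma_i^2(n-1)/2}+\frac1n\Big).$$

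Take $n=m_j:=\lceil\sigma_j^{-3}\rceil$. For $i\le j$, the last bracket is at most $C\sigma_j^3$. For $i>j$, it is bounded and $\sigma_i\le\sigma_j^3$. Thus $\sigma_iu_{m_j,i}\le Cv_i\sigma_j^3$ for all $i$, and $\|r_{m_j}\|\le C\sigma_j^3$.

We can therefore fix $C_*$ such that $\delta_j'=C_*\sigma_j^3$ satisfies both $\|r_{m_j}\|\le\tau\delta_j'$ and $\omega\alpha_{m_j}\le\delta_j'$. At the noise level $\delta_j'$, with data $y^\delta=y$, both rules stop at an index $N\le m_j\le\sigma_{j+1}^{-2}$. Apply (27) to the component $j+1$, or use $\|x_0\|=t_0$ if $N=0$. This gives

$$\|x_N\|\ge\frac cj\,m_j^{-a}\ge\frac cj\,(\delta_j')^a. \tag{29}$$

Finally, let $\sigma_j$ decrease so quickly that $\varphi(\delta_j)\le j^{-2}$ and, if $a>0$, $\varphi(\delta_j')\le j^{-2}$. The assertions follow from (28) and (29). □

**Remark 6.4.** The example satisfies (15) for every $\mu\le1/2$. Hence the rate of Theorem 4.4 for $a\le\mu$, and that of Theorem 4.5 for $a\le2\mu/(2\mu+1)$, cannot be improved by any prescribed factor tending to zero. In particular, both thresholds are necessary.

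**Remark 6.5.** For $a=0$, Theorem 6.3 shows that Landweber iteration has no guaranteed rate at all under these assumptions, even with the best stopping index. This confirms the doubt expressed in [3, Remark 4.9] for the cone condition in its usual local form. Our lower bounds make no claim about operators which satisfy (5) on the whole space.

## 7 Discussion

For the parameters $\alpha_n=a/(n+n_0)$, we have determined the damping that the modified Landweber iteration needs in both settings of [3], with the nonlinearity conditions imposed on a ball.

Under the cone condition, the damping removes a drift which is quadratic in the residuals and decays like $n^{-a}$. A-priori stopping allows about $\delta^{-2/(2\mu+1)}$ steps for this, whereas the discrepancy principle may allow only about $1/\delta$. This explains the two thresholds $\mu$ and $2\mu/(2\mu+1)$. Under the Lipschitz condition alone, curvature reduces the effective strength to $a(1-L\|w\|)$. This number must be at least $1/2$ to keep the iterates from being trapped.

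Some questions remain open. For the projected iteration, neither (21) nor Lemma 2.2 is available, and we have not decided the case $a=\mu$ or the threshold for the discrepancy principle. We also do not know whether the Lipschitz assumption in Theorem 4.5(i) can be dropped without the additional test used in Theorem 4.5(ii).
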